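# THE PRICE OF TIERS IN TRUTHFUL PROCUREMENT UNDER BUDGET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform with a hard budget buys from providers that each offer up to $L$ mutually exclusive service tiers at private costs. Against a single provider, the best randomized truthful mechanism loses a factor of exactly $L$. We ask whether an entire market can be handled at the same factor. It cannot, but the extra loss vanishes as $L$ grows: the optimal approximation ratio of universally truthful, budget-feasible mechanisms is

$$\rho_L=L+\frac{1+o(1)}{2L}.$$

The lower bound is explicit for every $L$. The matching upper bound comes from TIERPACK, a polynomial-time mechanism that packs random offers into copies of the budget and executes one copy. It needs no assumption on market size, quality spread, or budget utilization. We also prove that keeping one uniformly random tier per provider has ratio $L+\Omega(\sqrt L)$, whichever universally truthful mechanism is run afterwards.

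## 1 INTRODUCTION

Model providers sell several versions of a service, and a buyer needs at most one version from each. Anonymous (2027) formalizes this as budget-feasible procurement with a private cost for every tier. That paper's mechanism, TRIP, has an approximation certificate that applies only when the realized payments meet certain conditions. The paper also shows that two tiers already make the ratio of deterministic mechanisms unbounded as the quality spread grows.

Randomization removes the dependence on the spread. With one provider, offering the whole budget for a uniformly random tier gives ratio $L$, which is optimal. The paper's baseline STBF carries this idea to a market: it keeps one random tier per provider and runs a single-parameter mechanism. This suggests a question about the model. *How much must be lost with $L$ tiers and arbitrarily many providers, and is a single-tier reduction the best way to handle them?*

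Two obstacles interact. Each upper tier of a provider could be worth more than the rest of the market, so each uses up part of the probability of making that provider an offer. Meanwhile, many small providers may need to share the budget. We determine the combined loss up to $o(1/L)$. Our contributions are as follows:

(1) We prove that $\rho_L\ge 1/\gamma_L>L$ for every $L$, where $\gamma_L$ solves $(L-1)\gamma-\ln(1-\gamma)=1$.

(2) We design TIERPACK, whose ratio $L+(1+o(1))/(2L)$ matches this bound, including the constant in the second term.

(3) We show that every single-tier reduction has ratio at least $L+\sqrt L/30$.

**Related Work** *Budget feasibility.* Singer (2010) introduced the single-parameter problem. Its optimal randomized ratio is $\rho_1=2$ (Chen et al., 2011; Gravin et al., 2020), so a single-tier reduction gives $\rho_L\le 2L$. Anari et al. (2014) obtain the optimal ratio $e/(e-1)$ in large markets. Our lower bound combines a one-parameter version of their hard distribution with an iteration of the two-type argument of Anonymous (2027, Theorem 3).

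*Richer providers.* Chan & Chen (2014) and Amanatidis et al. (2023) allow several units or service levels with one private cost per seller. The closest work is Neogi et al. (2025), who allow multidimensional costs. They prove a lower bound linear in the number of items, caused by a monopolist. They also give a constant approximation to a benchmark that removes the largest provider's contribution. Mixing their mechanism with a purchase of the best affordable tier in a single-tier reduction gives $L+O(1)$ here. The best bounds we can derive directly from earlier work are therefore $L\le\rho_L\le L+O(1)$. These leave open whether the gap vanishes and, for $L\ge2$, whether it is positive.

*Techniques.* Setting prices from a random sample is standard (Bei et al., 2012). Balkanski & Hartline (2016) turn expected budgets into hard budgets in large Bayesian markets. We must also handle prices comparable to the whole budget. For these we use the fact that uniformly distributed sizes pack perfectly (Coffman et al., 2002), and we prove the simple case that we need.

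## 2 PROBLEM FORMULATION

**Private costs and qualities.** We use the offline model of Anonymous (2027), with the budget normalized to $1$. Each provider $i\in N=[n]$ has at most $L$ tiers. Tier $\theta$ has public quality $\mu_{i,\theta}>0$ and private cost $c_i(\theta)\in[0,\hat c]$. As in that paper's lower bound, $\hat c>1$. A tier is *affordable* if its cost is at most $1$. A common rescaling of the qualities changes no approximation ratio.

**Allocation and payments.** A mechanism buys at most one tier per provider and pays unselected providers nothing. Its value is the total quality bought, and $ALG$ denotes its expected value. $OPT$ is the largest value of an allocation of total cost at most $1$.

**Design goal.** A mechanism is *admissible* if it is a distribution over deterministic mechanisms that are truthful, individually rational, and never pay more than $1$ in total. Its ratio is the supremum of $OPT/ALG$ over all markets and cost profiles. Let $\rho_L$ be the infimum of these ratios.

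**Fractional benchmark.** For $S\subseteq N$, define

$$V(S)=\max\Big\{\sum_{i\in S,\theta}x_{i,\theta}\mu_{i,\theta}:\ x\ge0,\ \sum_\theta x_{i,\theta}\le1\ \ \forall i,\ \sum_{i\in S,\theta}x_{i,\theta}c_i(\theta)\le1\Big\},$$

where only affordable tiers appear. This function is monotone and subadditive. Write $V=V(N)\ge OPT$, $V_{-i}=V(N\setminus\{i\})$, and $V_{-i,-j}=V(N\setminus\{i,j\})$. Let $M_i=V(\{i\})$, the best affordable quality of provider $i$. The mechanism evaluates these quantities at the reported costs.

## 3 OFFLINE MECHANISM

Assume $n\ge2$. Fix $\varepsilon\in(0,1/10)$ and let $L$ be sufficiently large in terms of $\varepsilon$. Constants in asymptotic notation depend only on $\varepsilon$. Set

$$r=1+\varepsilon,\qquad \kappa=r^{12},\qquad \beta=\frac{r^{18}}{2L^2},\qquad q=\frac{1-\beta}{L},\qquad T=\lceil\sqrt L\,\rceil,\qquad R=\frac{T}{\varepsilon(1-\varepsilon)}.$$

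Let $m$ be the least power of two with $m\ge\varepsilon^{-2}$. Note that $1/(1-\varepsilon)\le r^2$.

The idea is to offer each tier with probability about $q$, at a uniformly random price. Rejections lose a little value. The remaining probability $\beta$ recovers that loss through one cheap menu covering all tiers.

**Contracts.** A *menu* lists tiers and prices. The provider sells the listed tier of largest reported surplus if that surplus is nonnegative, with ties broken in a fixed order. A *contract* is a random menu together with a weight.

A *scale* $t$ is an integer power of $r$. At scale $t$, a tier of quality $\mu$ has *height* $h=\mu/t$. Group a provider's tiers with $\varepsilon<h\le L^8$ into *bands*, according to the interval $(r^{k-1},r^k]$ containing $h$. With $U$ uniform on $(0,1]$, the provider has the following contracts.

| Contract | Listed tiers | Price | Weight |
|---|---|---|---|
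| Low | those with $h\le\varepsilon$, if any | $Uh$ | $q$ |
| One per band | the band, with least and greatest heights $\underline h,\bar h$ | $\min\{1,U\bar h\}$ | $q\bar h/\underline h$ |
| Bonus | all | $\frac\varepsilon2\min\{h,2\}$ | $\beta$ |

**Sub-mechanism RESERVE.** For each $H\le m$, fix a partition of $\{1,\dots,H\}$ into *blocks* $Q$ whose sums $\sigma(Q)$ divide $m$. Such a partition exists by induction. If $H$ is a power of two, split off $\{H\}$. Otherwise take the power of two $D$ with $D/2<H<D$. Split off $\{D/2\}$ and the pairs $\{s,D-s\}$ for $D/2<s\le H$, which leaves $\{1,\dots,D-H-1\}$.

A band menu with price $p$ has *class* $H=\min\{m,\lceil m\bar h\rceil\}$ and *size* $s=\lceil mp\rceil\le H$. A bin of type $(H,Q)$ has $m/\sigma(Q)$ slots of each size in $Q$, for menus of class $H$. Its slot sizes sum to $m$. Low and bonus menus, whose prices are at most $\varepsilon$, use separate *mixed* bins.

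> **Algorithm 1** RESERVE
>
> Number the bins in order of opening. For each provider holding a menu, in index order:
>
> 1. For a band menu, find the first bin with a free slot of its class and size. For any other menu, find the first mixed bin with content at most $1-\varepsilon$.
> 2. Give the provider that bin's number, or the next unused number if there is no such bin.
> 3. If the provider's report accepts the menu, open the bin if necessary. Then fill the slot, or add the payment to the mixed bin's content.

The payments recorded in a bin sum to at most $1$. A provider's number is determined before its own report is read.

The *load* of a contract measures its use of bins. For a low or bonus contract, it is the expected payment divided by $1-\varepsilon$. For a band contract of class $H$, it is

$$\sum_{Q}\frac{\sigma(Q)}m\max_{s\in Q}\Pr[\text{the menu has size }s\text{ and is accepted}],\tag{1}$$

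where $Q$ ranges over the blocks for $H$. Summing over provider $i$'s contracts at scale $t$, define

$$a_i(t)=\sum\text{weight}\times\text{expected quality sold},\qquad \lambda_i(t)=\sum\text{weight}\times\text{load}.$$

Put $\Lambda_S(t)=\sum_{i\in S}\lambda_i(t)$.

**The Main Mechanism (TIERPACK).** Three leave-one-out notions handle a provider that dominates the market.

- The *rival* of $i$ is the provider $j\ne i$ with largest $M_j$, with ties broken by index.
- A tier of $i$ is *premium* if its quality exceeds the least scale that is at least $L^3V_{-i}$. If $V_{-i}=0$, all tiers of $i$ are premium.
- A tier of $i$ with quality $\mu$ is *shadowed* if $M_j>L^3\max\{\mu,V_{-i,-j}\}$ for some $j\ne i$.

> **Algorithm 2** TIERPACK
>
> 1. Independently put each provider in $A$ with probability $\varepsilon$, and otherwise in $P$. If $V(P)=0$, set $\tau=0$ and go to Step 6.
> 2. Let $\tau$ be the least scale such that $\tau\ge V(P)/L^3$ and $\Lambda_P(t)\le(1-\varepsilon)^3$ at every scale $t\ge\tau$. Call $\tau$ *binding* if $\tau/r\ge V(P)/L^3$. In that case choose $w\in[0,1)$ with $(1-w)\Lambda_P(\tau)+w\Lambda_P(\tau/r)=(1-\varepsilon)^3$. Otherwise set $w=0$.
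> 3. Independently for each $i\in A$, use scale $\tau/r$ with probability $w$ and scale $\tau$ otherwise. Draw at most one of $i$'s contracts, each with probability $R$ times its weight, and draw its menu.
> 4. Run RESERVE. Draw $Z$ uniformly from $\{1,\dots,T\}$.
> 5. Offer a provider its menu if its number is $Z$, its rival is in $P$, and the menu lists at least one non-premium tier and no shadowed tier.
> 6. Offer each remaining provider price $1$ for a uniformly random one of its premium tiers, if it has any.

### 3.1 THEORETICAL ANALYSIS

All proofs are in Appendix A.

**Theorem 1.** *TIERPACK is well defined and admissible, and it runs in polynomial time.*

The approximation analysis rests on an inequality for a single provider. It says that using bins produces extra value in proportion to the load.

**Lemma 1.** *Let $(\mu,c)$ be $(0,0)$, or the quality and cost of an affordable tier of $i$ with $\mu\le L^8t$. Then*

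$$a_i(t)\ge q\big(\mu-rtc+\kappa t\lambda_i(t)\big).$$

Sum this inequality over an optimal solution. The costs total at most $1$, and Step 2 aims for a total load near $1$. The last term then pays for the middle one.

**Theorem 2.** *On every market, TIERPACK satisfies $ALG\ge qV(1-O(L^{-3}))$. Its ratio is therefore at most*

$$L+\frac{(1+\varepsilon)^{18}}{2L}+O(L^{-2}).$$

We next show that the second term is necessary.

**Theorem 3.** *For $L\ge1$, let $\gamma_L\in(0,1)$ solve $(L-1)\gamma-\ln(1-\gamma)=1$. Then*

$$\rho_L\ge\frac1{\gamma_L}\ge\frac{L+\sqrt{L^2+2}}2=L+\frac1{2L}-O(L^{-3}).$$

*This holds even if costs are nondecreasing in quality. For markets with one provider, the optimal ratio is exactly $L$.*

For example, $\rho_2>2.3$ and $\rho_3>3.19$. Since $\varepsilon$ is arbitrary, Theorems 2 and 3 give the main result:

$$\lim_{L\to\infty}L(\rho_L-L)=\tfrac12 .$$

Finally, a *single-tier reduction* keeps one tier per provider, independently and uniformly, and then runs an admissible single-parameter mechanism. That mechanism may use all public data, but it sees only the bids for the kept tiers.

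**Theorem 4.** *For $L\ge2$, every single-tier reduction has ratio at least $L+\sqrt L/30$.*

## 4 CONCLUSION

In the worst case, a market of $L$-tier providers is harder than a single provider by an additive $(1+o(1))/(2L)$. Single-tier reductions cannot attain this bound. Because Theorem 2 holds on every input, TIERPACK also satisfies, in every round, the oracle hypothesis under which Anonymous (2027, Theorem 4) bounds online regret.

The upper bound is asymptotic, and its threshold on $L$ is large and unoptimized. The exact value of $\rho_L$ for fixed $L\ge2$ remains open. Theorem 3 uses universal truthfulness and makes no claim about truthfulness in expectation.

## A PROOFS

### A.1 PRELIMINARY BOUNDS

A provider has $O(\log L)$ bands, each of weight at most $rq$. Its contracts therefore have total weight at most some $\omega=O(\log L/L)$. Every load is at most $1$, so $\lambda_i(t)\le\omega$.

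Every contract satisfies

$$\text{load}\le\varepsilon^{-1}\,\mathbb E[\text{height sold}].\tag{2}$$

For a band, (1) is at most the acceptance probability, and all heights exceed $\varepsilon$. For the other contracts, each price is at most the tier's height, and $1-\varepsilon>\varepsilon$.

A band contract also satisfies

$$\text{load}\le\min\{1,\ r^3\bar h/2\}.\tag{3}$$

If $\bar h\le1$, each size has probability at most $1/(m\bar h)$. Since $H\le m\bar h+1$ and $m\bar h\ge1/\varepsilon$, the load is at most

$$\frac{H(H+1)}{2m^2\bar h}\le\frac{\bar h}2(1+\varepsilon)(1+2\varepsilon)\le\frac{r^3\bar h}{2}.$$

If $\bar h>1$, the size $m$, which forms a block alone, has additional probability $1-1/\bar h$. The load is then at most

$$\frac{m+1}{2m\bar h}+1-\frac1{\bar h}=1-\frac1{2\bar h}+\frac1{2m\bar h}\le\frac{\bar h}2\Big(1+\frac1m\Big)\le\frac{r^3\bar h}{2}.$$

We use two standard inequalities for a sum $X$ of independent variables $X_j\in[0,d_j]$. Hoeffding's inequality gives $\Pr[|X-\mathbb EX|\ge x]\le2\exp(-2x^2/\sum_j d_j^2)$. If all $d_j\le1$, Chernoff's inequality gives $\Pr[X\ge\mathbb EX+x]\le\exp(-x^2/(2\mathbb EX+x))$.

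### A.2 PROOF OF THEOREM 1

**Well-definedness.** Let $t>2V(P)>0$ be a scale. Every contract prices a tier of height $h$ at no more than $\min\{1,2h\}$. For each provider in $P$, take its best tier with cost at most $\min\{1,2h\}$, if there is one. If these tiers had total cost $C>1$, taking a $1/C$ fraction of each would give $V(P)\ge t/2$, which is false. They are thus jointly feasible, and their total height is at most $V(P)/t<1/2$.

By (2), $\Lambda_P(t)\le\omega/(2\varepsilon)<(1-\varepsilon)^3$. Hence $\tau$ exists and

$$\tau\le3V(P).\tag{4}$$

If $\tau$ is binding, its minimality gives $\Lambda_P(\tau/r)>(1-\varepsilon)^3$, so $w$ exists. Step 3 is valid because $R\omega=o(1)$.

By (4), Step 2 needs to inspect only $O(\log L)$ scales. Loads are computed from piecewise linear functions of $U$, and each $V(S)$ is a linear program. The running time is therefore polynomial, counting uniform draws as elementary operations.

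**Truthfulness and individual rationality.** Fix all random seeds in advance. The rival of $i$, its premium tiers, and its shadowed tiers do not depend on its report. If $i\in P$, it can receive only a Step 6 offer. If $i\in A$, its menu and number depend only on the reports of $P$ and of earlier providers in $A$. In both cases the final offer is independent of $i$'s report. A truthful report selects a best option from that offer, including the option to decline.

**Budget feasibility.** Suppose $j$ accepts a Step 6 offer. Then $M_j>L^3V_{-j}$. Any affordable tier of a provider $i\ne j$ has $\max\{\mu,V_{-i,-j}\}\le V_{-j}$, so it is shadowed. It is not premium, because $\mu\le V_{-j}<M_j\le V_{-i}$. Thus $j$ is the only seller, and it is paid $1$.

If nobody accepts a Step 6 offer, every payment made was recorded in bin $Z$. These payments total at most $1$. ∎

### A.3 PROOF OF LEMMA 1

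Define the *net value* of a contract as

$$\text{weight}\times\big(\mathbb E[\text{height sold}]-\kappa q\cdot\text{load}\big).$$

Put $h=\mu/t$. We must show that the net values sum to at least $q(h-rc)$. By (2), all of them are nonnegative for large $L$, which settles the case $(0,0)$.

Otherwise let $g=\min\{h,2\}$. We claim that the low or band contract listing the given tier has net value at least

$$q(h-c)-\tfrac12\kappa r^5q^2g.\tag{5}$$

*Band contract.* Since $c\le1$, the menu is accepted whenever $U\bar h\ge c$. The weight times the expected height sold is therefore at least

$$q\,(\bar h/\underline h)\,\underline h\,(1-c/\bar h)\ge q(h-c).\tag{6}$$

By (3) and $\bar h\le rh$, the weight times the load is at most $rq\min\{1,r^4h/2\}\le qr^5g/2$. This gives (5).

*Low contract.* Let $\phi(u)$ be the provider's utility when $U=u$. This function is convex and piecewise linear, with $\phi(0)=0$ and $\phi(u)\ge uh-c$. Except at its breakpoints, the height sold is $\phi'(u)$. The expected height is thus $\phi(1)$, and the expected payment is $\int_0^1u\phi'(u)\,du=\phi(1)-\int_0^1\phi$. With $\kappa'=\kappa q/(1-\varepsilon)<1$, the net value is

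$$q\Big((1-\kappa')\phi(1)+\kappa'\int_0^1\phi\Big)\ge q\big(h-c-\kappa'h/2\big).$$

Here $g=h$, so (5) follows.

*Bonus contract.* The provider's utility is at least $\varepsilon g/2-c$ and at most $\varepsilon/2$ times the height sold. That height is therefore at least $g-2c/\varepsilon$. By (2), for large $L$ the net value is at least

$$\beta(1-\kappa q/\varepsilon)(g-2c/\varepsilon)\ \ge\ \frac\beta r\,g-\frac{2\beta}\varepsilon\,c\ \ge\ \tfrac12\kappa r^5q^2g-\varepsilon qc.$$

Adding this to (5) gives $q(h-rc)$. ∎

### A.4 PROOF OF THEOREM 2

For the analysis, name the providers so that $M_1\ge M_2\ge\cdots$, with ties broken as in the definition of a rival. The rival of provider 1 is then 2, and every other provider's rival is 1. Let $D_i$ be the event that $i\in A$ and its rival is in $P$, so that $\Pr[D_i]=\varepsilon(1-\varepsilon)=T/R$. Let $ALG_i$ be the expected quality bought from $i$.

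**Premium tiers.** Suppose $i$ has $d\ge1$ premium tiers. The premium threshold is a scale or zero, so each band is entirely premium or entirely non-premium. A band with $k$ tiers has weight at most $qk$. Hence, at any scale, the contracts listing a non-premium tier have total weight at most $q(L-d)+\beta=1-qd$.

A drawn menu has number $Z$ with probability at most $1/T$. So $i$ receives a Step 5 offer with probability at most $\Pr[D_i]\,(R/T)(1-qd)=1-qd$. Each premium tier is therefore offered in Step 6 with probability at least $q$, and

$$ALG_i\ge q\mu\quad\text{for every affordable premium tier of quality }\mu.\tag{7}$$

If $V_{-1}=0$, this gives $ALG\ge qM_1=qV$. Assume from now on that $V_{-1}>0$.

**Concentration.** For a function $f$ of the scale, write $\bar f=(1-w)f(\tau)+wf(\tau/r)$. A scale is *in use* if its coefficient here is positive. Every scale in use lies in $[V(P)/L^3,\tau]$. Put $\xi=L^{-10}$.

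**Lemma 2.** *There is a set $\mathcal G$ of partitions $(A,P)$, of probability at least $1-\xi$, on which the following hold.*

*(a) On $D_i$, every non-premium tier of $i$ has $\mu\le L^8t$ at each scale $t$ in use.*

*(b) If $1\in P$ or $2\in P$, then $\bar\Lambda_A/\varepsilon=\bar\Lambda_P/(1-\varepsilon)+O(L^{-1/4})$.*

*(c) On $D_i$, conditional on the partition and on any menu drawn by $i$, the number of $i$ is at most $T$ with probability at least $1-\xi$.*

*Proof.* Define $\mathcal G$ by two requirements.

The first is that $1\in P$ implies $V(P)\ge V/L$, and that $2\in P$ implies $V(P)\ge V_{-1}/L$. The first implication is immediate if $M_1\ge V/L$. Otherwise every provider contributes at most $V/L$ to an optimal fractional solution. By Hoeffding's inequality, $P$ then holds at least half of that solution's value, except with probability $e^{-\Omega(L)}$. The same argument on $N\setminus\{1\}$ handles the second implication.

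The second requirement is that

$$|\Lambda_A(t)-\varepsilon\Lambda_N(t)|\le L^{-1/4}(1+\Lambda_N(t))\tag{8}$$

at each of the $O(\log L)$ scales in $[V/L^4,3V]\cup[V_{-1}/L^4,3V_{-1}]$. Since $\sum_j\lambda_j(t)^2\le\omega\Lambda_N(t)$, Hoeffding's inequality bounds each failure probability by $2\exp(-2L^{-1/2}/\omega)$. Hence $\Pr[\mathcal G]\ge1-\xi$ for large $L$.

(a) The first requirement gives $t\ge V_{-i}/L^4$. A non-premium tier has $\mu\le rL^3V_{-i}\le L^8t$.

(b) By the first requirement and (4), inequality (8) holds at the scales in use. It therefore holds for the averages $\bar\Lambda$. Since $\bar\Lambda_N-\bar\Lambda_A=\bar\Lambda_P\le1$, it follows that $\bar\Lambda_N\le2$. Both $\bar\Lambda_A/\varepsilon$ and $\bar\Lambda_P/(1-\varepsilon)$ then equal $\bar\Lambda_N+O(L^{-1/4})$.

(c) Fix the partition, and consider the providers in $A\setminus\{i\}$. Let $X_{H,s}$ count their accepted band menus of class $H$ and size $s$. Let $Y$ be their total recorded payment for low and bonus menus. Each of these is a sum of independent $[0,1]$ variables and is independent of $i$'s draw.

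A new bin of type $(H,Q)$ opens only when some size in $Q$ has filled all its slots. At most one mixed bin has content at most $1-\varepsilon$. So the number of $i$ is at most

$$\frac Y{1-\varepsilon}+\sum_{H,Q}\frac{\sigma(Q)}m\max_{s\in Q}X_{H,s}+O(1).\tag{9}$$

A maximum of sums is at most the sum of the maxima. The definition of load, part (b), and $\bar\Lambda_P\le(1-\varepsilon)^3$ therefore give

$$\frac{\mathbb EY}{1-\varepsilon}+\sum_{H,Q}\frac{\sigma(Q)}m\max_{s\in Q}\mathbb EX_{H,s}\le R\bar\Lambda_A\le(1-\varepsilon+o(1))T.$$

There are $O(1)$ variables, each with mean $O(T)$. By Chernoff's inequality, none exceeds its mean by $T^{2/3}$, except with probability $e^{-\Omega(T^{1/3})}\le\xi$. When none does, (9) is at most $T$. ∎

Let $a_i^\circ(t)$ be the part of $a_i(t)$ from contracts that list a non-premium tier and no shadowed tier. Lemma 2(c), the independence of $Z$, and $\Pr[D_i]=T/R$ give

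$$ALG_i\ge(1-\xi)\,\mathbb E[\mathbf 1_{\mathcal G}\,\bar a_i^\circ\mid D_i].\tag{10}$$

**A bound for any provider.** Put $\tau_i=\mathbb E[\tau\mid D_i]$. For every affordable tier $(\mu,c)$ of $i$, and also for $(0,0)$, we claim that

$$ALG_i/q\ge\mu-(c+\varepsilon)\tau_i-O(V/L^3).\tag{11}$$

For a premium tier this follows from (7), and for $\mu\le rV/L^3$ it is trivial. Otherwise, fix a partition in $\mathcal G\cap D_i$ and a scale $t$ in use. By Lemma 2(a), either $\mu\le\varepsilon t$ or the tier belongs to a band. In the latter case all qualities in that band exceed $V/L^3$, so none is shadowed, and (6) gives $a_i^\circ(t)\ge q(\mu-tc)$. In both cases $a_i^\circ(t)\ge q(\mu-(c+\varepsilon)\tau)$. Now (10) and $\mu\le V$ give (11).

Suppose $V_{-1}<2V/L^3$. Then $M_1\ge V-2V/L^3$, and (4) gives $\tau_1\le3V_{-1}=O(V/L^3)$. Applying (11) to provider 1's best affordable tier gives the required bound on $ALG$. Assume from now on that $V_{-1}\ge2V/L^3$.

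**Providers $i\ge3$.** No tier of such a provider is shadowed. For $j\notin\{1,i\}$, we have $M_j\le M_1\le V_{-i,-j}$. For $j=1$, use $M_i\le M_2\le V_{-1,-i}$ to get $V_{-1}\le V_{-1,-i}+M_i\le2V_{-1,-i}$. This gives $M_1\le V\le L^3V_{-1,-i}$.

No affordable tier of $i$ is premium either, since $M_i\le M_1\le V_{-i}$. Contracts listing only premium tiers therefore sell nothing, and $a_i^\circ=a_i$.

Fix an optimal fractional solution. Let $v_i$ and $e_i$ be provider $i$'s contributions to its value and cost, so $\sum_i v_i=V$ and $\sum_i e_i\le1$. Lemma 2(a) lets us average Lemma 1 over $i$'s fractional choice. On $\mathcal G\cap D_i$, this gives

$$\bar a_i\ge q\big(v_i-r\tau e_i+(\kappa/r)\tau\bar\lambda_i\big).$$

Insert this into (10) for $i\ge3$, average (11) in the same way for $i=1,2$, and sum. Since $ALG\le V$, the terms involving $\xi$ are absorbed in the error term. We obtain

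$$\frac{ALG}q\ge V-(r+2\varepsilon)\max_i\tau_i+\frac\kappa r\sum_{i\ge3}\mathbb E[\mathbf 1_{\mathcal G}\,\tau\bar\lambda_i\mid D_i]-O(V/L^3).\tag{12}$$

**The gain covers the loss.** Put $\tau^*=\mathbb E[\tau\mid1\in P]$. Both $V(P)$ and $\Lambda_P(t)$ are nondecreasing in $P$, so $\tau$ is too. Hence $\tau_i\le\tau^*$ for $i\ne1$, and

$$\tau_1\le\mathbb E[\tau\mid1,2\in P]\le\tau^*/(1-\varepsilon).$$

Since $r+2\varepsilon\le r^3$, the second term of (12) subtracts at most $r^5\tau^*$.

The sum in (12) equals

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\tau\,\bar\Lambda_{A\setminus\{2\}}/\varepsilon\ \big|\ 1\in P\big].$$

When $\tau$ is binding, $\bar\Lambda_P=(1-\varepsilon)^3$. On $\mathcal G$, Lemma 2(b) and $\bar\lambda_2\le\omega$ then give

$$\bar\Lambda_{A\setminus\{2\}}/\varepsilon\ge(1-\varepsilon)^2-o(1)\ge r^{-6}.$$

When $\tau$ is not binding, $\tau<rV/L^3$. By (4), partitions outside $\mathcal G$ contribute only $O(\xi V)$ to $\tau^*$. The sum is therefore at least $r^{-6}\tau^*-O(V/L^3)$.

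Since $(\kappa/r)r^{-6}=r^5$, the terms in $\tau^*$ cancel, leaving $ALG\ge qV(1-O(L^{-3}))$. Finally, $1/q=L+L\beta+O(L^{-3})$, which gives the stated ratio. ∎

### A.5 PROOF OF THEOREM 3

Suppose an admissible mechanism always satisfies $ALG\ge\gamma\,OPT$, with $\gamma>0$. Take $n$ providers, each with qualities $1,K,\dots,K^{L-1}$, where $K=n^2$. Call a cost vector *ordinary* if it is $(x,\hat c,\dots,\hat c)$ with $0<x\le1$.

**Upper tiers use up probability.** Fix $i$ and ordinary reports of the other providers. For fixed coins, truthfulness makes all reports that obtain tier $k$ receive the same payment $p_k\le1$. Put $p_k=-\infty$ if no report obtains it.

For $2\le k\le L$, consider the type with cost $0$ below tier $k$, cost $1$ at tier $k$, and cost $\hat c$ above it. Let $E_k$ be the event that this type sells tier $k$. The guarantee implies

$$\gamma K^{k-1}\le K^{k-1}\Pr[E_k]+K^{k-2}+n,$$

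so $\Pr[E_k]\ge\gamma-2/n$.

On $E_k$ we have $p_k=1$, and this type has utility zero. Truthfulness then forces $p_j\le0$ for all $j<k$. The events $\{p_1>0\},E_2,\dots,E_L$ are thus pairwise disjoint. With $a=1-(L-1)\gamma$, we get

$$\Pr[p_1>0]\le a+2L/n.\tag{13}$$

Letting $n\to\infty$ shows in particular that $a\ge0$.

**The remaining probability cannot be used without loss.** Fix $s\in(0,1)$ and $\eta>0$. Draw independent $Y_i\in[0,1-s]$ with $\Pr[Y_i\le y]=s/(1-y)$ on that interval. Their mean is $\bar y=1-s+s\ln s$. Put $z=n(\bar y+2\eta)$, and give provider $i$ the type $(x_i,\hat c,\dots,\hat c)$ with $x_i=(Y_i+\eta)/z$. These types are ordinary for large $n$. By the law of large numbers, $\sum_i x_i\le1$ with probability tending to $1$, so $\mathbb E[OPT]=n-o(n)$.

Condition on the coins and on the other providers' costs, which fixes $p_1$. Provider $i$ can sell only its first tier, and only if $x_i\le p_1$. If $0<zp_1<1$, this has probability at most $s/(1-zp_1)$. If $p_1\le0$, there is no sale. If $zp_1\ge1$, a sale has quality at most $z$ times its payment. In all cases,

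$$\mathbb E[\text{quality bought from }i-z\cdot\text{payment to }i]\le s\,\mathbf 1\{p_1>0\}.$$

Sum over $i$ and use (13) and the budget. This gives $\mathbb E[ALG]\le s(na+2L)+z$. Dividing by $n$ and letting $n\to\infty$ and then $\eta\to0$, we obtain

$$\gamma\le sa+1-s+s\ln s.$$

Let $s\to e^{-a}$. Then $\gamma\le1-e^{-a}$, which is equivalent to $(L-1)\gamma-\ln(1-\gamma)\le1$. The left side is increasing in $\gamma$, so $\gamma\le\gamma_L$.

Since $-\ln(1-\gamma)\ge\gamma+\gamma^2/2$, we have $L\gamma_L+\gamma_L^2/2\le1$. Solving this quadratic gives the second inequality of the theorem. All types used have nondecreasing costs.

**One provider.** Offering price $1$ for a uniformly random tier has ratio at most $L$. Conversely, take $n=1$ and let $K\to\infty$ in the first part of the proof, so that $\Pr[E_k]\ge\gamma-o(1)$. The type $(1,\hat c,\dots,\hat c)$ forces $\Pr[p_1>0]\ge\gamma$. Disjointness gives $L\gamma\le1$. ∎

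### A.6 PROOF OF THEOREM 4

Take $L$ *large* providers whose first tier has quality $1$, and $L$ *small* providers whose first tier has quality $L^{-1/2}$. Each has $L$ tiers, and all higher tiers cost $\hat c$. For $0<\eta\le1/(2L)$, define the following profiles of first-tier costs. In all of them, every small provider has cost $\eta$.

- In $C^0(\eta)$, all large providers have cost $0$.
- In $C^i(\eta)$, large provider $i$ has cost $1-L\eta$, and the other large providers have cost $\hat c$.

In each profile, all affordable tiers together fit in the budget, and each is kept with probability $1/L$. Suppose the reduction guarantees $(1-\delta)OPT/L$. Then the expected affordable quality that is kept but not bought is at most $\delta\,OPT/L$.

Let $F_i$ be the event that the first tier is kept for large provider $i$, for no other large provider, and for exactly one small provider. These events are disjoint, with total probability $(1-1/L)^{2L-2}\ge e^{-2}$. The optimum is $1+\sqrt L$ in $C^i(\eta)$ and $L+\sqrt L$ in $C^0(\eta)$. Therefore

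$$\sum_i\Pr[F_i\text{ and }i\text{ loses in }C^i(\eta)]\le\delta(1+\sqrt L),$$

$$\sum_i\Pr[F_i\text{ and that small provider loses in }C^0(\eta)]\le\delta(1+\sqrt L).$$

Fix coins in $F_i$, and suppose neither loss occurs for some $\eta$. The visible bids in $C^0(\eta)$ and $C^i(\eta)$ differ only in $i$'s bid. By truthfulness, $i$ is paid at least $1-L\eta$ in $C^0(\eta)$. The small provider's payment there consequently lies in $[\eta,L\eta]$.

As $\eta$ varies, the visible bids in $C^0(\eta)$ change only in that small provider's own bid. Its payment upon winning is therefore a fixed number. The intervals $[\eta,L\eta]$ for $\eta=(2L)^{-1},\dots,(2L)^{-J}$ are disjoint, so one of the two losses occurs for at least $J-1$ of these values.

Averaging over these values and letting $J\to\infty$ gives $e^{-2}\le2\delta(1+\sqrt L)$. Hence $\delta\ge1/(30\sqrt L)$, and the ratio satisfies $L/(1-\delta)\ge L+\sqrt L/30$. ∎
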